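# WHEN TO MEASURE: A CONDITIONAL SEPARATION OF AMORTIZED AND PER-INSTANCE EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained design policy is usually presented as a faster planner. We prove that, when measurements consume the probed state, a policy can achieve what no efficient planner can, assuming $\mathsf{NE}\not\subseteq\mathsf{BPE}$ (an exponential-time analogue of $\mathsf{NP}\not\subseteq\mathsf{BPP}$). The setting is open-loop design on a fixed number of qubits with three actions: wait 1, 2 or 3 time units under a time-independent Hamiltonian, then measure the first qubit. We construct instance distributions on which the best $k$-step sequence has Fisher information at least $k^2/3$. Under the assumption, every randomized polynomial-time planner obtains at most $1/k$, with high probability, at infinitely many horizons. Its regularized D-efficiency overhead is $\Omega(k^2)$, asymptotically the worst possible. Conversely, for any fixed register and menu and any instance distribution, a nearest-neighbor policy trained on polynomially many exhaustively solved instances is near-optimal with high probability, provided there is inverse-polynomial depolarizing noise. The lower bound holds both without noise and at noise rate $k^{-5}$. Without noise, the policy's overhead on our hard distributions is at most 28. The separation extends to expected information gain. The distributions are engineered and the constants are large.

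## 1 INTRODUCTION

Amortized design makes a trade: solve many instances in advance, so that a new instance needs no search (Foster et al., 2021). The evidence for this trade is a comparison with particular planners. Such a comparison cannot rule out a better planner that makes the training pointless.

Anonymous (2027) meet this difficulty in *state-consuming* design, where a quantum register is measured repeatedly without being prepared again. They prove that greedy selection has unbounded overhead, and they train a policy that beats it on random instances. They stress that they have not proved amortization necessary, and that a more structured per-instance planner might exist.

NP-hardness would not settle the question, because it would also exclude small policies that work on all instances, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. What is needed is a problem whose solutions are hard to find and easy to learn. With a fixed register and a fixed menu, an instance is only a constant number of matrix entries, which favors learning. But it seems to leave no room for a hard computation. We show that the measurement record supplies the room.

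- **Efficient planning fails completely (§2).** On a fixed register with a three-action menu, any sequence with non-negligible information reveals the witness of an NP computation (Theorem 1). If $\mathsf{NE}\not\subseteq\mathsf{BPE}$, every efficient planner is infinitely often as bad, asymptotically, as a rule that learns nothing (Corollary 2).
- **Amortization succeeds on the same distributions (§3).** With inverse-polynomial noise, polynomially many solved examples suffice for every distribution on a fixed register (Theorem 6). On the hard distributions the overhead falls from $\Omega(k^2)$ to $1+1/k$, or to at most 28 without noise (Corollary 7).
- **The separation survives a change of criterion (§4).** It also holds for expected information gain under a uniform prior (Proposition 8).

These results support one conclusion: *under the stated hypothesis, near-optimal state-consuming design can require a superpolynomial computation, and that computation can be done once per distribution and horizon.*

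## 2 TIMING: THREE ACTIONS SUFFICE FOR HARDNESS

**Setting.** Fix a register of dimension $D$, a number $d$ of parameters, and a finite menu $\mathcal A$. An action is an evolution time followed by a projective measurement. An instance $x=(H_0,G_1,\dots,G_d,\psi_0)$ specifies a pure initial state and the Hamiltonian $H(\theta)=H_0+\sum_i\theta_iG_i$. All matrices in $x$ have norm at most 4, and $\theta\in[0,1]^d$. Distance between instances is Euclidean distance between their entries.

At *noise rate* $\eta$, the register is replaced by $I/D$ with probability $\eta$ before each measurement. The case $\eta=0$ is the model of Anonymous (2027).

A sequence $s\in\mathcal A^k$ produces a record $y$ with law $p_y(\theta)$. For a ridge $\lambda>0$, define

$$F(s)=\sum_{y:\,p_y>0}\frac{\nabla p_y\nabla p_y^{\top}}{p_y},\qquad U(s)=\log\det(F(s)+\lambda I),\qquad \rho_D(s)=e^{(\max U-U(s))/d}.$$

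These are evaluated at $\theta=0$ unless stated otherwise. A subscript $\eta$ indicates the noise rate. A planner is *efficient* if it runs in time polynomial in $k$ and the length of the instance.

The *timing menu* has three actions: evolve for time $t\in\{1,2,3\}$, then measure $Z$ on the first qubit. A *tally language* is a subset of $\{1^n:n\ge1\}$.

**Theorem 1 (Informative sequences contain witnesses).** *Let $\mathcal L\in\mathsf{NP}$ be a tally language with a fixed verifier. There is a constant $q$ such that, for all large $n$, there are a horizon $k=\mathrm{poly}(n)$ and a one-parameter instance $x_n$ on $q$ qubits, with the timing menu, having the following properties. Both are computable in time $\mathrm{poly}(n)$, the instance to any inverse-polynomial accuracy. For every instance in the ball $\mathcal B_n$ of radius $k^{-5}$ about $x_n$, every $\eta\in[0,k^{-5}]$ and every $\theta\in[0,1]$:*

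*(i) If $1^n\in\mathcal L$, some $s\in\mathcal A^k$, depending only on $n$, has $F(s)\ge k^2/3$.*

*(ii) From any $s\in\mathcal A^k$ with $F(s)>1/k$, a witness for $1^n\in\mathcal L$ can be computed in polynomial time.*

In particular, $O(\log k)$ bits suffice to describe an instance in $\mathcal B_n$.

Write $\mathsf{NE}=\mathsf{NTIME}(2^{O(n)})$ and $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$. Let $\langle e,j,t\rangle\ge\max(e,j,t)$ be a polynomial encoding of triples. Let $\mathcal L^*\in\mathsf{NP}$ contain $1^{\langle e,j,t\rangle}$ exactly when the $e$-th nondeterministic machine accepts $1^j$ within $t$ steps.

**Corollary 2 (No efficient planner).** *Assume $\mathsf{NE}\not\subseteq\mathsf{BPE}$. Apply Theorem 1 to $\mathcal L^*$, fix $\lambda>0$, and take $\eta=0$ or $\eta=k^{-5}$. Let $\mathcal D_n$ be any polynomial-time samplable distribution on $\mathcal B_n$. For every efficient randomized planner, even one given $n$, there are infinitely many $n$ with $1^n\in\mathcal L^*$ at which its output $\hat s$ satisfies, with probability at least $1-1/k$,*

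$$F(\hat s)\le 1/k,\qquad \rho_D(\hat s)\ge(1-o(1))\Big(1+\frac{\max_sF(s)}{\lambda}\Big)=\Omega(k^2).$$

Every rule, including one that ignores the instance, has $\rho_D\le1+\max_sF(s)/\lambda$ (Anonymous, 2027, Proposition 3). The corollary is therefore asymptotically tight.

*Proof of Corollary 2.* Suppose a planner achieves $F>1/k$ with probability above $1/k$ for all large $n$ with $1^n\in\mathcal L^*$. Run it on $O(k)$ samples, apply Theorem 1(ii), and check the resulting witnesses. This decides $\mathcal L^*$ in randomized polynomial time.

Every tally language in $\mathsf{NP}$ reduces to $\mathcal L^*$. Writing binary inputs in unary turns each language in $\mathsf{NE}$ into such a language (Book, 1974), so $\mathsf{NE}\subseteq\mathsf{BPE}$. The bound on $\rho_D$ follows from Theorem 1(i). □

**The mechanism.** A sensor qubit gains information of order $k^2$ if it stays coherent. To read it out, the designer must choose a literal from each clause of a long formula. Each choice may trigger a measurement of a pointer qubit, along an axis tilted by $\pm\delta$ according to the literal's sign. The tilt is present only when the sensor is in state $|1\rangle$.

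For consecutive measurements on different variables, the tilt changes a non-negligible probability by $O(\delta^2)$. This leaks about $\delta^4$ of information on the sensor's value. For a literal followed by its negation, it changes a probability from *zero* to about $\delta^2$, which leaks about $\delta^2$. Over roughly $\delta^{-3}$ repetitions, consistent choices preserve the sensor and inconsistent choices collapse it.

**Three tools.** The following lemmas are proved in the appendix. Constants $C$ depend only on $D$, $d$ and the menu. At $\eta=0$, let $\psi_y$ be the unnormalized final state for record $y$. Write $\partial$ for the derivative along a unit direction $v$ in parameter space.

**Lemma 3 (Stability).**

*(a) $v^\top Fv=\max_g\sum_y(2g_y\,\partial p_y-g_y^2p_y)$. If $\eta=0$ and $\partial\psi_y=-iB_y\psi_y+e_y$ with each $B_y$ Hermitian, then $v^\top Fv\le4\sum_y\|e_y\|^2$.*

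*(b) Changing $x$ and $\eta$ by at most $\kappa$ changes $p$ by at most $Ck\kappa$ and $\partial p$ by at most $Ck^2\kappa$ in $\ell_1$ norm. At $\eta=0$ the same bounds hold for $\bigoplus_y\psi_y$ and its derivative in Euclidean norm.*

*(c) $F_\eta\preceq F_0+Ck^3\eta I$.*

*(d) For $\eta>0$, changing $x$ by at most $\kappa$ changes $F_\eta$ by at most $Ck^3\kappa/\eta^2$ in operator norm.*

For the next lemma, Boolean variables are indexed by integers. *Cell* $i$ owns the indices $wi,\dots,wi+w-1$, and its first variable is a flag $S_i$.

**Lemma 4 (Periodic formula).** *There are constants $w,c$ such that from $1^n$ one can compute in polynomial time an integer $\Lambda$, with $n\le\Lambda\le\mathrm{poly}(n)$, and a list $\Phi_0$ of $c$ three-literal clauses with these properties. The translate $\Phi_i$ of $\Phi_0$ by $i$ cells uses only cells $i-\Lambda,\dots,i$. No clause contains opposite literals. Moreover:*

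*(a) If $1^n\in\mathcal L$, some assignment satisfies every $\Phi_i$ and makes $S_i$ true exactly when $\Lambda$ divides $i$.*

*(b) Suppose an assignment makes $S_i$ true, makes $S_j$ false for $0<|j-i|<\Lambda$, and satisfies $\Phi_i,\dots,\Phi_{i+\Lambda-1}$. Then a witness can be read from it.*

A *program* consists of an initial state, a projector $G$, and periodic sequences of unitaries $V_t$ commuting with $G$ and projectors $Q_t$. In *slot* $t\ge1$ it applies $e^{-i\theta G}V_t$. If the slot is *executed*, it then measures $\{Q_t,I-Q_t\}$.

**Lemma 5 (Programs are Hamiltonians).** *A program on $r$ qubits with period $m=2^j$ is realized by an instance on $r+j+1$ qubits with the timing menu and a projector as generator. The waits $(t_1,t_2,\dots)$ execute exactly the slots $t_1,t_1+t_2,\dots$. The states $\psi_y$ of the two systems agree up to an isometry independent of $y$ and $\theta$.*

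The designer may thus execute any set of slots that meets every three consecutive slots of the run.

### Proof of Theorem 1

**The construction.** Take the formula of Lemma 4 and set

$$\delta=\Lambda^{-200},\qquad \mu=\Lambda^{-600},\qquad \ell=\Lambda^{409}.$$

Asymptotic notation refers to $\Lambda\to\infty$. The program uses sixteen qubits.

| Register | Qubits | Initial state |
|---|---|---|
| Sensor, with basis value $b$ | 1 | $\lvert+\rangle$ |
| Pointer | 1 | on the Bloch equator at longitude $-\pi\sqrt2\,w(\Lambda+1)$ |
| Coin, with values $0,1,2,3$ | 2 | $0$ |
| Selector | 1 | $0$ |
| Counter | 1 | $0$ |
| Lock | 10 | $0^{10}$ |

Let $\Pi$ project onto $b=1$, and let $G=\Pi\otimes|0^{10}\rangle\langle0^{10}|_{\rm lock}$.

One period of the program processes one cell $i=0,1,\dots$. It goes through the clauses of $\Phi_i$ and then through twelve *carrier* clauses:

- a counter clause $(S_i\vee\neg S_i\vee\neg S_i)$;
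- ten gate clauses $(S_i\vee S_i\vee\neg S_i)$, one per lock qubit;
- a readout clause $(S_i\vee\neg S_i\vee\neg S_i)$.

Each clause occupies a *block* of 39 housekeeping slots followed by three literal slots.

The first housekeeping slot applies a Hadamard gate to the selector. It also applies $e^{-i\zeta X}$ to each coin qubit, where $\sin^2\zeta=1/\Lambda$. Each of the thirteen coin, selector and lock qubits is assigned three consecutive housekeeping slots that measure it in the $Z$ basis. All thirteen are therefore measured in every block, whatever the designer does.

Suppose literal slot $a\in\{1,2,3\}$ carries the variable with index $j$ and sign $\sigma=\pm1$. Let $|n_b\rangle$ be the pointer state at longitude $\pi\sqrt2\,j$ and latitude $\sigma b\delta$. The slot's projector is

$$Q=|a\rangle\langle a|_{\rm coin}\otimes\sum_b|b\rangle\langle b|\otimes|n_b\rangle\langle n_b|\;+\;|0\rangle\langle0|_{\rm coin}\otimes R .$$

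If executed, it measures the pointer when the coin is $a$ and the *payload* $R$ when the coin is $0$. Otherwise it does nothing. The payload is $0$ except in the first slot of each carrier clause:

- In the *counter slot*, $R=|1\rangle\langle1|$ on the counter.
- In a *gate slot*, $R$ projects the corresponding lock qubit onto $\cos\nu|1\rangle+\sin\nu|0\rangle$, where $2\sin^2\nu\cos^2\nu=\mu$.
- In the *readout slot*, $R$ projects the lock onto $1^{10}$ and the sensor onto the $+1$ eigenstate of $X$ or $Y$, according to the selector.

The cell ends with at least one padding slot having $Q=0$, chosen so that the period $m$ is a power of two. The last padding slot applies $e^{-i\pi X/\Lambda}$ to the counter if $b=1$.

As described, the longitudes advance by $\pi\sqrt2\,w$ per cell. Equivalently, we may keep the projectors of cell 0 and rotate the pointer backward by that angle at the end of each cell. So this is a periodic program, which we analyze in the rotating frame. All its unitaries commute with $G$. Lemma 5 gives $x_n$, with $q=17+\log_2m$ independent of $n$. Put $m'=m-2(c+12)$ and

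$$k=m'\Lambda\,(\Lambda^{24}+\Lambda^{23})/\mu=\Theta(\Lambda^{625}).$$

**Three facts about the dynamics.**

(F1) The coin is known from the record and follows a Markov chain from block to block. Every transition has probability at least $\Lambda^{-2}$. The coin keeps its value with probability $(1-1/\Lambda)^2$.

(F2) Consider a gate measurement and the next $Z$ measurement of that lock qubit. Every operation between them commutes with that $Z$, so we may regard the two measurements as consecutive. The lock then has a definite value in every slot, given the record. Each gate measurement flips its bit with probability $\mu$. The generator acts as $\Pi$ when the lock is $0^{10}$ and as $0$ otherwise.

(F3) Say that a *readout occurs* when a readout slot is executed with coin $0$ and lock $1^{10}$. Given the coin and lock values, every other operation commutes with $\Pi$. On a stretch of record without a readout, the program agrees with the *silent program*, in which the readout payload is $0$ and $b$ is conserved.

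**Proof of (ii).** Extend $s$ by unit waits to the end of a cell. This cannot decrease $F$, and the run has at most $4k$ slots.

A *fault* is a pair of executed literal slots, in different clauses, of one of two kinds:

- the two slots carry opposite literals; or
- both are counter slots, in cells at distance strictly between $0$ and $\Lambda$.

In either case the two cells are at most $\Lambda$ apart. Call a cell *active* if one of its gate slots is executed. Call an active cell $i$ *clean* if cells $i-2\Lambda,\dots,i+2\Lambda$ belong to the run and contain no fault. These properties depend only on $s$ and can be checked in polynomial time.

*Step 1: a clean cell yields a witness.* Let $i$ be clean. Set a variable to true exactly when some executed slot carries its positive literal.

The variables of cells $i-\Lambda,\dots,i+\Lambda-1$ occur only within the fault-free range. None of them is executed with both signs. Indeed, two such slots would have to lie in one clause, necessarily a carrier. Another carrier of that cell also has an executed slot, which would form a fault with one of the two.

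Hence every executed literal on these variables is true. Every clause has an executed slot, so $\Phi_i,\dots,\Phi_{i+\Lambda-1}$ are satisfied. The flag $S_i$ is true because $i$ is active. If $S_j$ is true with $|j-i|<\Lambda$, the counter slot of cell $j$ must be executed. This applies to $i$ itself, and there is no fault, so $j=i$. Lemma 4(b) now gives a witness.

From here on, suppose no cell is clean. We show that $F\le1/k$, beginning with $x_n$ at $\eta=0$.

*Step 2: faults reveal the sensor.* Each fault concerns one qubit, the pointer or the counter. Its *alarm* is the following event: both slots measure that qubit, no slot between them does, and the two outcomes differ. In the silent program an alarm is impossible when $b=0$, since the same measurement is then repeated on an undisturbed qubit.

Now let $b=1$, and condition on any history before the fault's first block. Require the coin to take the appropriate values in the two blocks. In the blocks between, require it to equal $0$ for a pointer fault and $1$ for a counter fault. There are $O(\Lambda)$ such blocks, so by (F1) this has probability $\Omega(\Lambda^{-6})$.

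The pointer outcomes then differ with probability $\sin^2\delta$. The counter outcomes differ with probability at least $\sin^2(\pi/\Lambda)$. For large $\Lambda$, every alarm therefore has conditional probability at least

$$\gamma=\delta^2\Lambda^{-7}=\Lambda^{-407}.$$

*Step 3: an alarm precedes any readout.* For a slot $t$, define its *window* to run from $t$ to the end of the $\ell$-th active cell after the cell containing $t$. If there are fewer such cells, the window runs to the end and is called *truncated*.

Consider an untruncated window. All but $4\Lambda$ of these $\ell$ active cells have their whole $2\Lambda$-neighborhood inside it, and each such neighborhood contains a fault. We can thus select at least $\ell/(5\Lambda)$ faults occupying disjoint intervals of cells. In the silent program with $b=1$, the probability that none of their alarms occurs is at most

$$(1-\gamma)^{\ell/(5\Lambda)}\le e^{-\Lambda/5}.$$

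Suppose the lock is $0^{10}$ at slot $t$. A readout within the window, truncated or not, requires each of the ten bits to flip. Each has at most $\ell+1$ opportunities. By (F2) and a union bound over ten-tuples of opportunities, this has probability at most $((\ell+1)\mu)^{10}$. Set

$$\xi^2=e^{-\Lambda/5}+((\ell+1)\mu)^{10}=O(\Lambda^{-1910})=o(k^{-3}).$$

*Step 4: the record carries almost no information.* By the product rule and (F2), $\partial\psi_y=-i\sum_t\phi_{t,y}$. Here $\phi_{t,y}=0$ unless the lock is $0^{10}$ in slot $t$. In that case $\phi_{t,y}$ is the operator product defining $\psi_y$ with $\Pi$ inserted at slot $t$, and there are three possibilities.

1. The window is truncated and has no readout. Then $\Pi$ commutes to the end, and $\phi_{t,y}=\Pi\psi_y$.
2. The window is untruncated, has no readout, and contains a selected alarm. Its operators annihilate the $b=0$ component. The inserted $\Pi$ is redundant, and $\phi_{t,y}=\psi_y$.
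3. The window has a readout, or is untruncated with neither a readout nor a selected alarm.

For fixed $t$, the sum of $\|\phi_{t,y}\|^2$ over records of the third kind is at most $\xi^2$. Indeed, the vectors just after the insertion have $b=1$ and total squared norm at most 1. Step 3 applies to each of them, and summing over outcomes after the window preserves squared norm.

Collect the first two kinds into $B_y$ and the third into $e_y$. The triangle inequality gives

$$\partial\psi_y=-iB_y\psi_y+e_y,\qquad B_y=B_y^\dagger,\qquad\|B_y\|\le4k,\qquad\Big(\sum_y\|e_y\|^2\Big)^{1/2}\le4k\xi .$$

For any other instance in $\mathcal B_n$, keep the same operators $B_y$, transported by the isometry of Lemma 5. By Lemma 3(b), the norm of the remainder grows by $O(k^{-3})$. Lemma 3(a) and (c) then give, for all $\eta\le k^{-5}$ and $\theta\in[0,1]$,

$$F_\eta(s)\le4\big(4k\xi+O(k^{-3})\big)^2+O(k^{-2})=o(1/k).$$

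This proves (ii).

**Proof of (i).** Take the assignment of Lemma 4(a). Execute all housekeeping and padding slots, and exactly one true literal in each clause. All waits are at most 3, and each cell uses $m'$ actions.

Call $\Lambda$ consecutive cells, starting at a true flag, a *frame*. During the first $\Lambda^{24}/\mu$ frames, use the second slot of each gate clause when the flag is true. The lock stays at $0^{10}$. During the remaining $\Lambda^{23}/\mu$ frames, use the first slot instead. This sequence has length $k$. We again begin with $x_n$ at $\eta=0$.

*Step 1: a readout occurs with probability $1-o(1)$.* In the second stage, condition on the history before the block of an executed gate slot. By (F1) and (F2), that gate flips its bit with probability between $\mu\Lambda^{-2}$ and $\mu$.

Over $1/\mu$ frames, no bit flips with probability at least $(1-\mu)^{10/\mu}=\Omega(1)$. Summing over the time of the flip, a prescribed bit flips exactly once and no other bit flips with probability $\Omega(\Lambda^{-2})$. Setting the ten bits in turn and then requiring coin $0$ in a readout block, we get a readout within $11/\mu$ frames with probability $\Omega(\Lambda^{-22})$, from any history. The second stage contains $\Omega(\Lambda^{23})$ such attempts.

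*Step 2: the record hides $b$.* Consider the silent program. The coin, selector and lock outcomes have the same law for both values of $b$. The counter is measured only in cells divisible by $\Lambda$, where it is in state $|0\rangle$ up to sign. Condition on all these outcomes.

The indicators that successive pointer outcomes differ are then independent Bernoulli variables. For successive Bloch axes $n_b,n_b'$, the parameter is $\pi_b=(1-n_b\cdot n_b')/2$.

If the two variables coincide, so do their signs, because both literals are true. Then $\pi_0=\pi_1=0$. Otherwise let $j\ge1$ be the difference of their indices. We have

$$n_0\cdot n_0'=\cos(\pi\sqrt2j),\qquad n_1\cdot n_1'=\cos^2\!\delta\,\cos(\pi\sqrt2j)\pm\sin^2\!\delta,$$

so $|\pi_1-\pi_0|\le\delta^2$. If $z$ is the integer nearest to $\sqrt2j$, then

$$|\sqrt2j-z|=\frac{|2j^2-z^2|}{\sqrt2j+z}\ge\frac1{4j}.$$

It follows that $\pi_0(1-\pi_0)=\tfrac14\sin^2(\pi\sqrt2j)\ge1/(16j^2)$. The relative entropy of the two Bernoulli laws is at most

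$$\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le16j^2\delta^4 .$$

The first pointer measurement obeys the same bound, since the pointer starts on the equator at the longitude of an unused variable.

Each block measures the pointer with conditional probability at least $\Lambda^{-2}$. The number of blocks until the next pointer measurement therefore has second moment $O(\Lambda^4)$. So does $j$, because clauses reach back only $\Lambda$ cells. There are at most $k$ measurements, so the two laws of the whole record have relative entropy $O(k\Lambda^4\delta^4)=o(1)$. By Pinsker's inequality their total variation distance is $o(1)$.

*Step 3: the first readout is informative.* Let $h$ be the record before the first readout, omitting the selector value in that block. If there is no readout, let $h$ be the whole record. Its law is $(P_0+P_1)/2$, where $P_b$ is its law given $b$. Neither $P_b$ depends on $\theta$.

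Just before the readout, the state of the sensor and pointer is proportional to

$$\sqrt{P_0(h)}\,|0\rangle|u_0\rangle+e^{-i\theta\tau}\sqrt{P_1(h)}\,|1\rangle|u_1\rangle .$$

The other registers factor out. The unit vectors $u_b$ do not depend on $\theta$, and $|\langle u_0|u_1\rangle|\ge\cos(\delta/2)$. The integer $\tau=\tau(h)$ counts the slots spent with lock $0^{10}$, so $(1-1/\Lambda)k\le\tau\le3k$.

Define the visibility

$$\mathcal V(h)=\frac{2\sqrt{P_0(h)P_1(h)}}{P_0(h)+P_1(h)}\,|\langle u_0|u_1\rangle|\le1,$$

with $\mathcal V=0$ if there is no readout. Since $\sqrt{P_0P_1}\ge\min(P_0,P_1)$, Steps 1 and 2 give $\mathbb E\mathcal V=1-o(1)$.

The selector is uniform and independent of $h$. Depending on its value, the readout outcome $r=\pm1$ has conditional mean

$$\bar r=\mathcal V\cos(\chi-\theta\tau)\quad\text{or}\quad\bar r=\mathcal V\sin(\chi-\theta\tau),\tag{1}$$

for some phase $\chi(h)$. Take $g=r\,\partial\bar r$, and $g=0$ if there is no readout. Then $|g|\le3k$ and

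$$\sum_y(2g_y\partial p_y-g_y^2p_y)=\mathbb E(\partial\bar r)^2=\tfrac12\mathbb E[\tau^2\mathcal V^2]\ge(\tfrac12-o(1))k^2 .$$

Keep this $g$ and move to any instance in $\mathcal B_n$ and any $\eta\le k^{-5}$. By Lemma 3(b), the left side changes by $O(k^{-2})$. Lemma 3(a) gives $F\ge k^2/3$. □

**Scope.** The hardness comes from reusing the register. With fresh copies, Fisher information adds, and the optimum is found by enumerating $O(k^{|\mathcal A|-1})$ vectors of action counts.

Corollary 2 also covers training procedures that run in polynomial time, since training followed by deployment is then an efficient planner. It further covers planners with free evaluations of $F$ on $\mathcal B_n$, for sequences of length at most $k$, if they must tolerate additive error $1/k$. The reduction can answer each query with $0$ unless the query, padded to length $k$, already yields a witness.

## 3 AMORTIZED POLICIES CLOSE THE GAP WITH POLYNOMIALLY MANY EXAMPLES

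The upper bound needs only an exhaustive teacher and a very simple policy class.

> **Algorithm 1** Nearest-neighbor sequence design
>
> **Training**, once per distribution and horizon: draw $M$ independent instances and label each with a sequence maximizing $U_\eta$.
>
> **Deployment**, with no utility evaluations: return the label of the training instance nearest to the new instance.

**Theorem 6 (Amortization suffices).** *Fix $D$, $d$ and the menu. For $\lambda>0$ and $\eta,\varepsilon,\beta\in(0,1)$, there is $M=\mathrm{poly}(k,1/\lambda,1/\eta,1/\varepsilon,1/\beta)$ with the following property. For every instance distribution, the output of Algorithm 1 has $\rho_D\le e^{\varepsilon}$ at noise rate $\eta$, with probability at least $1-\beta$ over the training set and the new instance.*

**Corollary 7 (The separation).** *In the setting of Corollary 2, take any large $n$ with $1^n\in\mathcal L^*$. Train Algorithm 1 at noise rate $k^{-5}$ on $\mathrm{poly}(k)$ samples from $\mathcal D_n$. With probability at least $1-1/k$, its overhead is at most $1+1/k$ when deployed at that noise rate, and at most 28 when deployed without noise.*

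*Proof of Theorem 6.* Put $\kappa=\varepsilon\lambda\eta^2/(2Ck^3)$. By Lemma 3(d), for every sequence, instances within distance $\kappa$ have Fisher matrices within $\varepsilon\lambda/2$. Their utilities differ by at most $d\varepsilon/2$. An optimal sequence for one therefore has $\rho_D\le e^\varepsilon$ on the other.

The instance space is bounded and has real dimension at most $a=(d+1)D^2+2D$. Partition it into $J=O((1+1/\kappa)^a)$ sets of diameter at most $\kappa$, with probabilities $\omega_1,\dots,\omega_J$. The new instance falls in a set containing no training instance with probability $\sum_j\omega_j(1-\omega_j)^M\le J/M$. Take $M=\lceil J/\beta\rceil$. □

*Proof of Corollary 7.* Apply Theorem 6 with $\varepsilon=\log(1+1/k)$ and $\beta=1/k$. This gives the first claim. By Theorem 1(i) and Lemma 3(c), the same output has $F_0\ge(1/3-o(1))k^2$.

The generator of any instance in $\mathcal B_n$ is within $k^{-5}$ of a projector, so it is within $1/2+k^{-5}$ of $I/2$. Apply Lemma 3(a) with $B_y$ equal to half the total duration, which is at most $3k$. Every sequence has $F_0\le(9+o(1))k^2$. The overhead is at most $27+o(1)$. □

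**What training pays for.** The teacher takes time exponential in $k$. Under the hypothesis, Corollary 2 shows that no general method can make training polynomial. On the hard distributions a single sequence is good throughout the ball, and the whole difficulty lies in finding it. A nearly constant trained policy, like those reported by Anonymous (2027), is therefore not by itself evidence that planning was easy.

## 4 THE SEPARATION FOR EXPECTED INFORMATION GAIN

Let $d=1$, let $\theta$ be uniform on $[0,1]$, and let $I(s)$ be the mutual information, in nats, between $\theta$ and the record.

**Proposition 8.** *Theorem 1 remains true with $I(s)\ge1/5$ in (i) and $I(s)>1/k$ in (ii). Moreover, for any fixed register and menu, any distribution and any $\eta\ge0$, Algorithm 1 with $I$-optimal labels is within additive $\varepsilon$ of optimal with probability at least $1-\beta$, using $\mathrm{poly}(k,1/\varepsilon,1/\beta)$ examples.*

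*Proof.* Suppose a law on records moves by total variation distance $\Delta\le1/2$. Its entropy changes by at most $Ck\Delta+h_2(\Delta)$, where $h_2$ is the binary entropy. Since $I=H(\mathbb E_\theta p)-\mathbb E_\theta H(p)$, Lemma 3(b) shows that a perturbation of size $\kappa$ changes $I$ by $O(k^2\kappa+\sqrt{k\kappa})$. The covering argument of Theorem 6 proves the last claim.

For (i), work at $x_n$ without noise and use (1). Given $h$ and the selector, the variance of $\bar r$ over $\theta$ is $\mathcal V^2/2+O(1/k)$. By Pinsker's inequality, the conditional mutual information between $\theta$ and $r$ is at least half this variance. Thus $I\ge1/4-o(1)$. Continuity extends the bound to $\mathcal B_n$ and $\eta\le k^{-5}$.

For (ii), a sequence with no clean cell has $F\le1/k$ at every $\theta$. The logarithmic Sobolev inequality on $[0,1]$ states that

$$\int f^2\log\frac{f^2}{\int f^2}\le\frac2{\pi^2}\int(f')^2$$

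(Bakry et al., 2014, §5.7). Apply it to $f=\sqrt{p_y}$ and sum over $y$. This gives $I\le\sup_\theta F/(2\pi^2)\le1/k$. □

## 5 RELATED WORK

**Amortized design.** The model, the overhead $\rho_D$ and the question come from Anonymous (2027). Foster et al. (2021) train adaptive design policies, and Amos (2022) surveys amortized optimization. Pan et al. (2026) analyze trade-offs between memory and computation for parametric convex problems, where per-instance solution is already tractable. Theorem 6 is a standard nearest-neighbor covering argument (cf. Cover & Hart, 1967). Our main contribution is a lower bound in a setting small enough for that argument to apply.

**Hardness of planning and metrology.** Inapproximability is known for partially observable decision processes (Lusena et al., 2001) and Kalman sensor selection (Ye et al., 2020). Recent quantum results prove NP-hardness of attaining the multiparameter quantum Fisher information (Conlon et al., 2026) and of choosing Gaussian probe light (arXiv:2612.47362). Those reductions use systems that grow with the input. Bondar & Pechen (2019) and Eisert et al. (2012) prove undecidability of exact questions about quantum control and measurement. The latter also exploits outcomes of probability zero. Theorem 1 fixes both register and menu, and it tolerates inverse-polynomial perturbations.

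**Borrowed techniques.** Obtaining hardness from a translation-invariant system whose only input is a size follows Gottesman & Irani (2013). Their number of particles grows, whereas our formula is laid out in time. Lemma 4 is a periodic Cook–Levin tableau in the tradition of Orlin (1981). Qubit rotations serve as counters in Ambainis & Watrous (2002), and Lemma 5 uses a clock in the manner of Feynman (1985). Lemma 3 uses standard bounding ideas from quantum metrology (Fujiwara & Imai, 2008; Demkowicz-Dobrzański et al., 2012).

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The planning lower bound is conditional and holds at infinitely many horizons. The register has constant size but is much larger than two qubits, and its Hamiltonian is engineered. We claim no hardness for random-Hermitian or device-physics distributions, or for outcome-adaptive designs. The exponents are impractically large. For Fisher information, the general near-optimality theorem requires positive noise.

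**Conclusion.** Choosing when to measure one qubit of a fixed register can be as hard as finding witnesses for any tally language in $\mathsf{NP}$. If $\mathsf{NE}\not\subseteq\mathsf{BPE}$, there are distributions on which every efficient planner infinitely often extracts vanishing information, while a policy trained once extracts information of order $k^2$.

## A APPENDIX

### A.1 Proof of Lemma 3

(a) Each $p_y$ is smooth and nonnegative on all of $\mathbb R^d$, so $p_y=0$ implies $\partial p_y=0$. Maximizing term by term gives the formula, with $g_y=\partial p_y/p_y$ where $p_y>0$. For Hermitian $B_y$ we have $\partial p_y=2\operatorname{Re}\langle\psi_y,e_y\rangle$, so $(\partial p_y)^2\le4p_y\|e_y\|^2$.

(b) Each action, with its outcome appended to the record, is a channel. At $\eta=0$ it may instead be viewed as an isometry. In either form it has norm one and a bounded $\theta$-derivative, and both the map and its derivative are Lipschitz in $(x,\eta)$. The output is a composition of $k$ such maps. Its derivative is a sum of $k$ compositions. Replacing the initial state and the factors one at a time gives the bounds.

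(c) Depolarization is a random unitary operation whose law does not depend on $\theta$. Revealing the unitaries can only increase $F$. With probability at least $1-k\eta$ none is applied, and the information is $F_0$. For any other choice, the derivative of $\bigoplus_y\psi_y$ has norm $O(k)$. The information is then $O(k^2)$ by (a) with $B_y=0$.

(d) Let $\mathcal E$ be one evolution followed by noise. Its Choi matrix is at least $(\eta/D)I$, while that of $\partial\mathcal E$ has bounded norm. Hence $(C/\eta)\mathcal E\pm\partial\mathcal E$ is completely positive. The product rule gives $|\partial p_y|\le(Ck/\eta)p_y$.

The maximum in (a) may therefore be restricted to $|g_y|\le Ck/\eta$, for every instance. By (b), the objective for any such $g$ changes by $O(k^3\kappa/\eta^2)$. □

### A.2 Proof of Lemma 4

Implement the verifier by a deterministic one-tape machine with binary witnesses of a prescribed polynomial length. For a polynomially bounded $N\ge n$, its computation fits in an $N\times N$ tableau with rows and columns numbered from 0. The first and last columns hold a border symbol $\bot$ that the head never visits. On halting, the machine returns to column 1 and stays there.

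Each entry after the first row is a fixed function $f$ of the three entries above it, with $f(\cdot,\bot,\cdot)=\bot$. Write the rows consecutively and put $\Lambda=N^2$.

The first row splits into a constant number of intervals, called *zones*. In each zone the symbol is prescribed, except in the witness zone, where either bit is allowed. All later rows form one final zone. Let $0=o_1<\dots<o_J=N$ be the positions at which the zones begin.

Give cell $i$ a flag $S_i$, a zone label $z_i$ and a tableau symbol $a_i$. Impose these constraints:

1. If $S_{i-o_j}$ is true, then $z_i=j$.
2. If $S_{i-o_j}$ is false for every $j$, then $z_i=z_{i-1}$.
3. If $z_i<J$, then $a_i$ is allowed in that zone. If $z_i=J$, then $a_i=f(a_{i-N-1},a_{i-N},a_{i-N+1})$.
4. If $S_{i-(\Lambda-N+1)}$ is true, then $a_i$ contains the accepting state.

Encode labels and symbols in binary, and require valid encodings. The constraints form a fixed Boolean predicate of a constant number of bits in cells $i-\Lambda,\dots,i$. Convert it to three-literal clauses, using auxiliary variables owned by cell $i$, repeating literals where needed and omitting tautologies. This is $\Phi_i$.

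Repeating an accepting tableau with period $\Lambda$ proves (a). Under the hypotheses of (b), constraints 1 and 2 force the correct zones on cells $i,\dots,i+\Lambda-1$. Constraint 3 then forces a valid initial row and, by induction, the verifier's computation on it. Constraint 4 forces acceptance. The witness zone therefore contains a witness. □

### A.3 Proof of Lemma 5

Add a first qubit and a clock with basis $|t\rangle$, $t\in\mathbb Z_m$. Define

$$W_t=I\otimes(I-Q_t)+X\otimes Q_t,$$

$$\Gamma=\sum_tW_tV_tW_{t-1}^\dagger\otimes|t\rangle\langle t-1|,\qquad G_1=\sum_tW_tGW_t^\dagger\otimes|t\rangle\langle t|.$$

Then $\Gamma$ is unitary and $G_1$ is a projector. They commute because each $V_t$ commutes with $G$.

Multiply $\Gamma$ by a global phase so that its spectrum is a constant distance from $-1$. This is possible in fixed dimension. Let $H_0=i\log\Gamma$, using the principal logarithm. Then $\|H_0\|\le\pi$, the matrix $H_0$ can be computed efficiently from the program, and it commutes with $G_1$. Consequently

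$$e^{-i(H_0+\theta G_1)}=e^{-i\theta G_1}\Gamma .$$

Represent a program state $\phi$ at time $t$ by

$$W_t(|0\rangle\otimes\phi)\otimes|t\rangle=\big(|0\rangle\otimes(I-Q_t)\phi+|1\rangle\otimes Q_t\phi\big)\otimes|t\rangle,$$

and let $\psi_0$ represent the program's initial state at time 0. One unit of evolution produces the representation of $e^{-i\theta G}V_{t+1}\phi$ at time $t+1$, up to the global phase. Measuring the first qubit at time $t$ produces the representation of $(I-Q_t)\phi$ or $Q_t\phi$, according to the outcome. Induction over the slots proves the lemma. □
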